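# Reliability of quantum thermodynamic processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running a quantum process consumes or yields work. The optimal work per use is known to be the same under Gibbs-preserving operations and, for time-translation-covariant processes, under thermal operations. Here, we ask how fast the infidelity of the implementation can vanish at a given work rate, for general finite-dimensional channels. Under Gibbs-preserving operations, we obtain a single-letter formula for the reliability of implementing any channel on arbitrary inputs, valid at all rates except one threshold. For covariant channels, acting on arbitrary inputs or on a known stationary input, we prove the corresponding formula for covariant Gibbs-preserving operations and show that thermal operations attain it below a critical rate. This covers Landauer erasure with quantum side information. We then show that the critical rate is a true boundary. For an explicit family of covariant channels, we determine the reliability of thermal operations exactly on an interval extending beyond it, and find that it leaves the Gibbs-preserving curve precisely at that rate, along the tangent. Gibbs preservation and covariance together therefore overestimate the precision of physically realizable processes.

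***Introduction.*** — Every operation on a quantum system has a price in work, and finding the lowest price is a basic aim of quantum thermodynamics. Resetting a memory, preparing a nonequilibrium state and extracting work from a fuel are instances of one task: implementing a prescribed channel with a heat bath and a battery [1–6].

The answer may depend on which operations are free. *Thermal operations* (TO) are those realized by energy-conserving interactions with a bath. They are often replaced by the *Gibbs-preserving operations* (GPO), or by the *Gibbs-preserving covariant operations* (GPC), which also commute with time evolution [7]. For asymptotic rates, this replacement is often harmless. The work per use needed to implement a channel on arbitrary inputs is its thermodynamic capacity under GPO, and also under TO if the channel is covariant [6]. Likewise, TO and GPC have the same state conversion rates [8], although they differ on single copies [9].

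Watanabe, Regula, Tomamichel and Takagi [10] recently compared these classes through their *reliability*, the exponent with which the error decays at a fixed work rate. For work extraction from a coherent state, they found that GPO is more reliable than TO, while GPC and TO are equally reliable. This raises two questions. What is the reliability of a general process? And once covariance is imposed, does the axiomatic description predict it correctly?

In this work, we answer the first question for the axiomatic classes, and we answer the second in the negative. The reliability of implementing any channel on arbitrary inputs under GPO is the Legendre transform of a single-letter Rényi work cost, apart from one threshold rate. For covariant channels, GPC attains the same function, and TO attains it below a critical rate. These statements about covariant channels also hold for a known stationary input. Beyond the critical rate, we compute the exponent of TO exactly for an explicit family of channels, on an interval where it is strictly smaller than that of GPC. The gap is present even when the systems have trivial Hamiltonians.

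To our knowledge, exact exponents were previously available only for work extraction [10] and, through the smoothing of the max-relative entropy, for state preparation [11]. The protocols of Ref. [6] have exponentially small error, but the optimal exponent was not identified there. For the related tasks of decoupling and channel simulation, Li and Yao obtained matching bounds below a critical rate [12,13], and we use their convex-split estimate. The closest precursor of our separation is due to Alexander [14]. That work computes the up-front work needed to implement extremal covariant channels exactly by TO, with a robust version for one family of channels. The obstruction for extremal unital channels goes back to Haagerup and Musat [15]. These results do not locate the rate at which a gap opens or give the exponent inside it. All proofs are deferred to the Appendices.

***Quantum thermodynamics.*** — All systems are finite dimensional. Logarithms are natural, and energies are in units of $\beta^{-1}$. A system $A$ has the full-rank thermal state $\tau_A\propto e^{-H_A}$, and Hamiltonians add over subsystems. A state is *stationary* if it commutes with the thermal state.

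A channel from $A$ to $B$ is in GPO if it maps $\tau_A$ to $\tau_B$. It is in GPC if it is also covariant under time translations. It is in TO if it is a limit of channels that append a thermal ancilla, apply an energy-conserving unitary and discard a subsystem. Thus $\mathrm{TO}\subset\mathrm{GPC}\subset\mathrm{GPO}$. As in Ref. [10], a *battery* $X_m$, with $m>1$, is a qubit whose level $|1\rangle$ has thermal probability $1/m$. In this level it stores the work $\log m$.

***One-shot performance of a process.*** — Let $\mathcal N$ be a channel from $A$ to $B$. A protocol in the class $\mathbb O$ with net work $W\in\mathbb R$ is a channel $\Lambda\in\mathbb O$ from $AX_m$ to $BX_{m'}$ with $\log(m/m')\le W$. Negative $W$ means that work is extracted. Its *effective map* is
$$\mathcal T(\xi)=\langle1|\Lambda(\xi\otimes|1\rangle\langle1|)|1\rangle .$$
For an input $\rho$ with purification $\varphi$, let
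$$f(\mathcal T,\rho)=\Big\|\sqrt{(\mathcal T\otimes\mathrm{id})(\varphi)}\sqrt{(\mathcal N\otimes\mathrm{id})(\varphi)}\Big\|_1 .$$
Then $1-f^2$ is the infidelity between the actual output and the ideal output with a charged battery. The optimal errors for a known input and for arbitrary inputs are
$$\mathcal E_{\mathbb O}(\mathcal N,\rho;W)=\inf_{\mathcal T}\,[1-f(\mathcal T,\rho)^2],\qquad \mathcal E_{\mathbb O}(\mathcal N;W)=\inf_{\mathcal T}\max_\rho\,[1-f(\mathcal T,\rho)^2].$$

A *thermal map* with work $W$ is a map
$$\mathcal T(\xi)=\operatorname{Tr}_{F'}[U(\xi\otimes\gamma_F)U^\dagger],\qquad U(\tau_A\otimes\gamma_F)=(\tau_B\otimes\gamma_{F'})U, \tag{1}$$
where $U:AF\to BF'$ is a contraction, $\gamma_F,\gamma_{F'}>0$, $\operatorname{Tr}\gamma_F=1$ and $\operatorname{Tr}\gamma_{F'}\le e^W$. The following reduction, which is essentially standard [5,6], removes the batteries.

**Proposition 1.** *(i) The errors under GPO are obtained by optimizing over all completely positive, trace-nonincreasing maps with $\mathcal T(\tau_A)\le e^W\tau_B$. Those under GPC are obtained by optimizing over the covariant ones.*

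*(ii) The errors under TO are at least the optimum over thermal maps with work $W$, and at most the optimum over those for which $U$ is a partial isometry.*

***Error exponent under Gibbs-preserving operations.*** — The reliability at work rate $w$ is
$$B_{\mathbb O}(\mathcal N;w)=\liminf_{n\to\infty}-\frac1n\log\mathcal E_{\mathbb O}(\mathcal N^{\otimes n};nw).$$
We define $B_{\mathbb O}(\mathcal N,\rho;w)$ in the same way, with the known input $\rho^{\otimes n}$.

For $\alpha>1$, put $\theta=1-1/\alpha$ and
$$\mathcal N_\alpha(X)=\tau_B^{-\theta/2}\,\mathcal N\big(\tau_A^{\theta/2}X\tau_A^{\theta/2}\big)\,\tau_B^{-\theta/2}.$$
We define the *Rényi work costs*
$$W_\alpha(\mathcal N,\rho)=\frac1{\alpha-1}\log\operatorname{Tr}\big[\mathcal N_\alpha(\rho^{1/\alpha})^\alpha\big],\qquad W_\alpha(\mathcal N)=\max_\rho W_\alpha(\mathcal N,\rho). \tag{2}$$
Substituting $\xi\propto\tau_A^{\theta/2}\rho^{1/\alpha}\tau_A^{\theta/2}$ expresses the second quantity through the sandwiched Rényi divergence:
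$$W_\alpha(\mathcal N)=\max_\xi\big[\widetilde D_\alpha(\mathcal N(\xi)\|\tau_B)-\widetilde D_\alpha(\xi\|\tau_A)\big]. \tag{3}$$
As $\alpha\to1$, this converges to the thermodynamic capacity.

Writing $W_\alpha$ for either quantity in Eq. (2), let $W_\infty=\sup_{\alpha>1}W_\alpha$ and
$$E_{\rm sp}(w)=\sup_{\alpha>1}(\alpha-1)(w-W_\alpha),\qquad E_{\rm r}(w)=\sup_{1<\alpha\le2}(\alpha-1)(w-W_\alpha).$$
The notation recalls the sphere-packing and random-coding exponents of coding theory.

**Theorem 2.** *For every channel $\mathcal N$, with $W_\alpha=W_\alpha(\mathcal N)$, and every $w\ne W_\infty$,*
$$B_{\rm GPO}(\mathcal N;w)=E_{\rm sp}(w).$$

No regularization appears, although the inputs may be entangled across all $n$ uses and the channel need not be covariant. By Eq. (3) and data processing, the excluded rate is $D_{\max}(\mathcal N(\tau_A)\|\tau_B)$. There the error is zero by Proposition 1. For a channel that prepares a fixed state $\sigma$, we have $W_\alpha=\widetilde D_\alpha(\sigma\|\tau_B)$, and we recover the exponent of Ref. [11].

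***Error exponent under thermal operations.*** — Only covariant channels can be implemented on arbitrary inputs by GPC or TO. For such channels, $(\alpha-1)W_\alpha$ is convex in $\alpha$. We call its right derivative at $\alpha=2$ the *critical rate* $w_c$. The function $E_{\rm r}$ equals $E_{\rm sp}$ for $w\le w_c$ and continues along the tangent $w-W_2$ for $w\ge w_c$.

**Theorem 3.** *Let $\mathcal N$ be covariant. Consider either arbitrary inputs, with $W_\alpha=W_\alpha(\mathcal N)$, or a known stationary input $\rho$, with $W_\alpha=W_\alpha(\mathcal N,\rho)$. For all $w$,*
$$B_{\rm GPC}\ge E_{\rm sp}(w),\qquad B_{\rm TO}\ge E_{\rm r}(w).$$
*For $w\neq W_\infty$ we have $B_{\rm GPO}=B_{\rm GPC}=E_{\rm sp}(w)$. For $w<w_c$, all three classes have the reliability $E_{\rm sp}(w)$.*

Consider, for example, resetting a system $S$ while preserving a quantum memory $M$, with trivial Hamiltonians [3]. Then
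$$W_\alpha=\frac1{\alpha-1}\log\operatorname{Tr}\big[(\operatorname{Tr}_S\rho_{SM}^{1/\alpha})^\alpha\big],$$
which is the optimized Petz conditional entropy of order $1/\alpha$. If $\mathcal N$ discards its input, then $W_\alpha=-D_{1/\alpha}(\rho\|\tau_A)$, and $E_{\rm sp}(-r)$ is the exponent of Ref. [10] for a stationary fuel.

***Separation beyond the critical rate.*** — A covariant channel has linearly independent Kraus operators satisfying [16]
$$K_j\tau_A=e^{\omega_j}\tau_BK_j,\qquad \omega_j\in\mathbb R. \tag{4}$$
It is *extremal* if the products $K_j^\dagger K_l$ are linearly independent. We first extend the zero-error result of Ref. [14] to net work and to exponents.

**Proposition 4.** *If $\mathcal N$ is covariant and extremal, then $B_{\rm TO}(\mathcal N;w)$ is finite if and only if $w<\log\sum_je^{\omega_j}$.*

For a qubit with energy gap $E$ undergoing amplitude damping with probability $0<g<1$, this gives $B_{\rm TO}<B_{\rm GPC}=\infty$ whenever $1+ge^{-E}<e^w<1+e^{-E}$. The gap is thus present for very simple processes.

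Our main converse locates where a gap can begin. Let $k=2h-1\ge10^8$, a constant we have not optimized. Let $\Gamma$ be a finite group with generators $g_1,\dots,g_k$ that satisfy no nontrivial relation of length at most $12$. Such groups exist because free groups are residually finite. Let $u_j$ represent $g_j$ in the regular representation. On a system with trivial Hamiltonian, define a channel $\mathcal K$ by the Kraus operators
$$K_j=\frac1{\sqrt h}\sum_{x\in\{0,1\}^k,\ |x|=h}x_j\,|x\rangle\langle x|\otimes u_j . \tag{5}$$
Since $\sum_jK_j^\dagger K_j=\sum_jK_jK_j^\dagger=I$, this channel belongs to GPC.

**Theorem 5.** *Let $\sigma$ be a stationary state of any system with thermal state $\tau_0$, and let $\mathcal N(\xi)=\mathcal K(\xi)\otimes\sigma$. Then $W_\alpha(\mathcal N)=D_\alpha(\sigma\|\tau_0)$, and*
$$B_{\rm TO}(\mathcal N;w)=E_{\rm r}(w)\qquad\text{for all }\ w<w_c+\frac{k-1}{k+1}\log k .$$
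*In this range, $B_{\rm TO}(\mathcal N;w)<B_{\rm GPC}(\mathcal N;w)$ whenever $w>w_c$.*

Thus the restriction $\alpha\le2$ in Theorem 3 cannot be relaxed in general. Taking $\sigma=\tau_0$ shows that $\mathcal K$, which is free under GPC, has $B_{\rm TO}(\mathcal K;w)=w$ for $0\le w<\frac{k-1}{k+1}\log k$. To leading order, reducing its infidelity by a factor $e$ costs exactly $\beta^{-1}$ of work.

The idea of the proof is that limited work restricts the rank of the Gram matrix of the bath operators in an implementation. This prevents the implementation from being both isometric and exact. We detect the defect with a test averaged over subsets of the channel uses, in the spirit of binomial moment bounds for codes [17]. Haagerup's inequality [18] then prevents the defect from hiding in rare, large fluctuations.

***Discussion.*** — We characterized the reliability of implementing a channel on arbitrary inputs under GPO and, for covariant channels, under GPC, at all rates but one. Thermal operations reproduce this function below the critical rate, and for the channels of Theorem 5 they fall short immediately above it. The separation of Ref. [10] is caused by energetic coherence and disappears under GPC. The present one comes from the requirement of a unitary interaction with a bath.

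Two problems remain open. For a general covariant channel, we have not determined the exponent of TO above the critical rate. Our results for a known input also assume stationarity, so they do not contain the coherent case of Ref. [10].

# Appendices

## Appendix A: Preliminaries

### 1. Fidelity, pinching and multiplicativity

We use standard properties of the fidelity, of pinching and of Rényi divergences [19].

Let $V$ and $X$ be Stinespring operators of $\mathcal N$ and $\mathcal T$ with a common environment. Uhlmann's theorem gives
$$f(\mathcal T,\rho)=\big\|\operatorname{Tr}_B[X\rho V^\dagger]\big\|_1\ge\operatorname{Re}\operatorname{Tr}[\rho V^\dagger X]. \tag{A1}$$
In particular, $f$ is convex in $\rho$. It is also continuous, concave in $\mathcal T$, and nondecreasing when a completely positive map is added to $\mathcal T$. If an event has probability $p$ on the ideal output and $p'$ on the subnormalized output of $\mathcal T$, then $f\le\sqrt{pp'}+\sqrt{(1-p)(1-p')}$. Hence
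$$1-f^2\ge1-f\ge\tfrac12\big(\sqrt p-\sqrt{p'}\big)^2. \tag{A2}$$

On $n$ copies, put $v=(n+1)^{d^2}$ with $d=\max\{\dim A,\dim B\}$. The permutation-invariant operators form an algebra of dimension at most $v$, so each has at most $v$ distinct eigenvalues. We write $\mathcal P$ for the pinching with respect to the thermal state. It satisfies $X\le v\mathcal P(X)$ for $X\ge0$.

For completely positive maps $\Phi$ and $\alpha>1$, the quantity $\max_\rho\|\Phi(\rho^{1/\alpha})\|_\alpha$ is multiplicative under tensor products [20]. It is the $\alpha\to\alpha$ norm of $\Phi$, or equivalently the completely bounded $1\to\alpha$ norm of the complementary map. Applied to $\mathcal N_\alpha$, this gives
$$W_\alpha(\mathcal N^{\otimes n})=nW_\alpha(\mathcal N). \tag{A3}$$
The identity $W_\alpha(\mathcal N^{\otimes n},\rho^{\otimes n})=nW_\alpha(\mathcal N,\rho)$ is immediate.

### 2. Effective maps (Proof of Proposition 1)

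(i) Let $\gamma$ and $\gamma'$ be the thermal states of $AX_m$ and $BX_{m'}$. Applying $\Lambda$ to $\tau_A\otimes|1\rangle\langle1|/m\le\gamma$ gives $\mathcal T(\tau_A)\le(m/m')\tau_B$. If $\Lambda$ is covariant, so is $\mathcal T$.

Conversely, given $\mathcal T$, choose $m/m'=e^W$ and set $\Lambda_0(Y)=\mathcal T(\langle1|Y|1\rangle)\otimes|1\rangle\langle1|$. Then $\Lambda_0(\gamma)\le\gamma'$, so
$$\Lambda(Y)=\Lambda_0(Y)+\big(\operatorname{Tr}Y-\operatorname{Tr}\Lambda_0(Y)\big)\frac{\gamma'-\Lambda_0(\gamma)}{1-\operatorname{Tr}\Lambda_0(\gamma)}$$
is in GPO. It is covariant if $\mathcal T$ is. Its effective map is $\mathcal T$ plus a completely positive map.

(ii) An energy-conserving unitary $U_0:AX_mF\to BX_{m'}F'$ intertwines the total thermal states. Hence $U=\langle1|U_0|1\rangle$ satisfies Eq. (1) with $\gamma_F=\tau_F$ and $\gamma_{F'}=(m/m')\tau_{F'}$. By continuity of $f$, this proves the lower bound.

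Now let $U$ in Eq. (1) be a partial isometry. Choose $m/m'=\operatorname{Tr}\gamma_{F'}$, and give $F$ and $F'$ thermal states proportional to $\gamma_F$ and $\gamma_{F'}$. Shift the energies of $S_1=AFX_m$ and $S_2=BF'X_{m'}$ so that both partition functions equal one. Then $U\otimes|1\rangle\langle1|:S_1\to S_2$ conserves energy.

The energies of $S_1$ and $S_2$ generate an additive group isomorphic to some $\mathbb Z^r$. Take a system $L$ with levels $E_0+g$ of degeneracy $\lfloor e^{E_0+g}\rfloor$, where $g$ runs over a cube in this group. For $g$ outside a boundary layer of fixed width, the eigenspace of $S_iL$ at energy $E_0+g$ has dimension between $e^{E_0+g}-\dim S_i$ and $e^{E_0+g}$. Given $\delta>0$, take first the cube and then $E_0$ large. There is then an energy-conserving partial isometry $J:S_2L\to S_1L$ whose domain has thermal probability at least $1-\delta$.

The partial isometry $U\otimes|1\rangle\langle1|\otimes J$ extends to an energy-conserving unitary on $S_1S_2L$. Precede this unitary by dephasing between the domain of the partial isometry and its complement, which is a mixture of two energy-conserving unitaries. Start $FS_2L$ in equilibrium and keep only $BX_{m'}$ at the end. The effective map of this thermal operation is $(1-\delta)\mathcal T$ plus a completely positive map. ∎

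## Appendix B: Gibbs-preserving operations (Proof of Theorem 2)

### 1. Converse

We treat both input models together.

**Lemma S.1.** *For any channel, with arbitrary inputs or a known stationary input, $B_{\rm GPO}\le E_{\rm sp}(w)$ for all $w<W_\infty$.*

*Proof.* Call an $n$-copy state *admissible* if the input model allows it. A *witness* on $n$ copies is a triple $(\xi,Q,c)$ such that $0\le Q\le I$, $0\le\xi\le c\,\tau_A^{\otimes n}$, $\xi$ is dominated by an admissible state, and $p=\operatorname{Tr}[Q\mathcal N^{\otimes n}(\xi)]$ is positive. With $q=\operatorname{Tr}[Q\tau_B^{\otimes n}]$, its parameters are
$$a=-\frac1n\log p\ge0,\qquad b=\frac1n\log\frac p{cq}.$$
Tensor products of witnesses are witnesses, and their parameters are the weighted averages. Taking $Q=I$ and $\xi$ an admissible state gives a one-copy witness with $a=0$.

*Witnesses bound the error.* Some measurement outcome on the reference of the admissible state leaves the input in the subnormalized state $\xi$. The joint event of this outcome and $Q$ has ideal probability $p$. Under a protocol with work $nw$, its probability is $\operatorname{Tr}[Q\mathcal T(\xi)]\le e^{nw}cq$. If $n(b-w)\ge\log4$, Eq. (A2) shows that the error is at least $p/8$. We apply this to tensor powers of a witness with $b>w$, padded with a bounded number of one-copy witnesses, and obtain
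$$B_{\rm GPO}\le g(w):=\inf\{a:\ (a,b)\text{ are the parameters of a witness},\ b>w\}.$$

*Good witnesses exist.* We claim that, for each $\alpha>1$,
$$\sup\,[(\alpha-1)b-a]\ge(\alpha-1)W_\alpha , \tag{B1}$$
where the supremum is over all witnesses. Let $\rho$ be the known input or a maximizer in Eq. (2). In both cases $\bar\rho=\mathcal P(\rho^{\otimes n})$ is admissible. We suppress tensor powers on $\mathcal N$ and on the thermal states.

Let $c_i$ and $\Pi_i$ be the positive eigenvalues and corresponding eigenprojectors of $\bar\rho\tau_A^{-1}$, and set $\xi_i=\bar\rho\Pi_i\le c_i\tau_A$. Pinching and operator concavity give $(\rho^{\otimes n})^{1/\alpha}\le v\bar\rho^{1/\alpha}$, so
$$\tau_A^{\theta/2}(\rho^{\otimes n})^{1/\alpha}\tau_A^{\theta/2}\le v\sum_ic_i^{-\theta}\xi_i .$$
Let $Q_{ij}$ be the eigenprojectors of $\tau_B^{-1}\mathcal P(\mathcal N(\xi_i))$ with positive eigenvalue. Then $(\xi_i,Q_{ij},c_i)$ is a witness, and that eigenvalue is $p_{ij}/q_{ij}$. Each index takes at most $v$ values. Pinching the output yields
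$$e^{n\theta W_\alpha}\le v^2\sum_ic_i^{-\theta}\Big(\sum_jp_{ij}^\alpha q_{ij}^{1-\alpha}\Big)^{1/\alpha}\le v^4\max_{i,j}\Big[p_{ij}\Big(\frac{p_{ij}}{c_iq_{ij}}\Big)^{\alpha-1}\Big]^{1/\alpha}.$$
Letting $n\to\infty$ proves Eq. (B1).

*Duality.* The function $g$ is nondecreasing, and tensor products show that it is convex. By Eq. (B1), it is finite on $(-\infty,W_\infty)$. At a point $w$ of this interval it therefore has a subgradient $s\ge0$. Every witness satisfies $a\ge g(w')$ for all $w'<b$, and hence $a\ge g(w)+s(b-w)$. If $s>0$, Eq. (B1) with $\alpha=1+s$ gives $g(w)\le s(w-W_{1+s})\le E_{\rm sp}(w)$. If $s=0$, the witness with $a=0$ gives $g(w)\le0\le E_{\rm sp}(w)$. ∎

### 2. Achievability

Since $E_{\rm sp}(w)=\infty$ for $w>W_\infty$, it remains to prove $B_{\rm GPO}(\mathcal N;w)\ge(\alpha-1)(w-W_\alpha)$ whenever $w>W_\alpha$. We work on $n$ copies, suppress tensor powers, and let $V$ be a Stinespring isometry of $\mathcal N$. Define $\lambda$ and $\delta$ by
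$$8v^{3+1/\theta}\lambda^{1-\theta}=e^{n(w-W_\alpha)},\qquad \delta^2=v\lambda^{-\theta}.$$
As $\theta/(1-\theta)=\alpha-1$, the number $\delta^2$ decays with exponent $(\alpha-1)(w-W_\alpha)$. Take $n$ so large that $12v^2\delta\le1$.

Let $\mathcal C$ be the set of channels with $f(\mathcal T,\rho)\ge1-\frac12(7v\delta)^2$ for all $\rho$. It is compact, convex and invariant under permutations of the copies. We need $\mathcal T\in\mathcal C$ with $\mathcal T(\tau_A)\le e^{nw}\tau_B$. By the minimax theorem, it suffices to show
$$\min_{\mathcal T\in\mathcal C}\operatorname{Tr}[Y_0\mathcal T(\tau_A)]\le e^{nw}\quad\text{for all }Y_0\ge0\text{ with }\operatorname{Tr}[Y_0\tau_B]=1. \tag{B2}$$
The left side is concave and permutation invariant in $Y_0$, so we may take $Y_0$ to be permutation invariant.

*Step 1: an input operator matched to $Y_0$.* Set
$$Y=v\mathcal P(Y_0)+I,\qquad Z=\big[v\mathcal P(\mathcal N^\dagger(Y^\theta))\big]^{1/\theta}.$$
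Both operators are positive definite and commute with the respective thermal states. Writing $Y$ also for $Y\otimes I$, we have $Y\ge Y_0$, $\operatorname{Tr}[Y\tau_B]\le2v$ and $V^\dagger Y^\theta V\le Z^\theta$. Moreover,
$$(Z\tau_A)^\theta=v\mathcal P\big(\mathcal N_\alpha^\dagger((Y\tau_B)^\theta)\big).$$
Hölder's inequality and Eq. (A3) give $\|\mathcal N_\alpha^\dagger(X)\|_{1/\theta}\le e^{n\theta W_\alpha}\|X\|_{1/\theta}$ for $X\ge0$. Therefore
$$\operatorname{Tr}[Z\tau_A]\le2v^{1+1/\theta}e^{nW_\alpha}. \tag{B3}$$

*Step 2: truncation.* Write $Z=\sum_iz_i\Pi_i$ with $z_1<z_2<\cdots$. There are at most $v$ terms, so every operator $C$ satisfies
$$\|C\|^2\le v\max_i\|C\Pi_i\|^2. \tag{B4}$$
Let $Q_i$ be the spectral projector of $Y$ for $(0,\lambda z_i]$, and put $X=\sum_iQ_iV\Pi_i$. From $\|Y^{\theta/2}V\Pi_i\|^2\le z_i^\theta$ we get
$$\|(I-Q_i)V\Pi_i\|^2\le\lambda^{-\theta},\qquad\|Y^{1/2}Q_iV\Pi_i\|^2\le\lambda^{1-\theta}z_i .$$
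Thus $\|X-V\|\le\delta$ and $\|Y^{1/2}XZ^{-1/2}\|^2\le v\lambda^{1-\theta}$.

*Step 3: normalization without raising $Z$.* For Hermitian $C$, let
$$\mathcal U(C)=\sum_{i<j}\Pi_iC\Pi_j+\frac12\sum_i\Pi_iC\Pi_i .$$
Then $\mathcal U(C)+\mathcal U(C)^\dagger=C$, and $\|\mathcal U(C)\|\le v\|C\|$ by Eq. (B4). Since $\|X^\dagger X-I\|\le3\delta$ and $12v^2\delta\le1$, the map
$$S\mapsto\mathcal U(X^\dagger X-I-S^\dagger S)$$
preserves the ball $\|S\|\le6v\delta$. Let $S$ be a fixed point, which exists by Brouwer's theorem.

The operator $R=I+S$ is block upper triangular, with $R^\dagger R=X^\dagger X$ and $\|R^{-1}\|\le2$. Hence $V'=XR^{-1}$ is an isometry, and $V'-V=X-V-V'S$ has norm at most $7v\delta$. For isometries,
$$\operatorname{Re}\operatorname{Tr}[\rho V^\dagger V']=1-\tfrac12\|(V'-V)\sqrt\rho\|_2^2 .$$
By Eq. (A1), the channel $\mathcal T$ defined by $V'$ therefore lies in $\mathcal C$.

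Since $R^{-1}$ is also block upper triangular, $\|Z^{1/2}R^{-1}\Pi_i\|^2\le4z_i$. Equation (B4) gives $\|Z^{1/2}R^{-1}Z^{-1/2}\|^2\le4v$, and so
$$V'^\dagger YV'\le4v^2\lambda^{1-\theta}Z .$$
Together with Eq. (B3) and the definition of $\lambda$, this proves Eq. (B2). ∎

## Appendix C: Covariant channels (Proof of Theorem 3)

Choose Kraus operators as in Eq. (4). Put $V=\sum_jK_j\otimes|j\rangle_E$ and $\Omega=\sum_je^{\omega_j}|j\rangle\langle j|$. Then
$$V\tau_A=(\tau_B\otimes\Omega)V,\qquad\mathcal N_\alpha(X)=\sum_je^{\theta\omega_j}K_jXK_j^\dagger .$$
We first prove one-shot bounds for a stationary input $\rho$.

### 1. Gibbs-preserving covariant operations

Let $0\le M\le I$ commute with $\tau_B\otimes\Omega$. The map with Stinespring operator $MV$ is covariant and trace nonincreasing. Since $V\tau_AV^\dagger\le\tau_B\otimes\Omega$, it satisfies
$$\mathcal T(\tau_A)\le\operatorname{Tr}_E[(\tau_B\otimes\Omega)M],\qquad 1-f\le\operatorname{Tr}[(I-M)V\rho V^\dagger].$$
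We minimize the last expression subject to $\operatorname{Tr}_E[(\tau_B\otimes\Omega)M]\le e^W\tau_B$. Both sides of the constraint commute with $\tau_B$, and $M=0$ satisfies it strictly. By Lagrange duality, the minimum is
$$\sup_{y\ge0,\ [y,\tau_B]=0}\Big\{\min_M\Big(\operatorname{Tr}[(I-M)V\rho V^\dagger]+\operatorname{Tr}[M(y\otimes\Omega)]\Big)-e^W\operatorname{Tr}y\Big\}.$$

For $C_1,C_2\ge0$, the projector $M$ onto the positive part of $C_1-C_2$ satisfies [21]
$$\operatorname{Tr}[(I-M)C_1]+\operatorname{Tr}[MC_2]\le\operatorname{Tr}[C_1^{1-\theta}C_2^\theta].$$
For $C_1=V\rho V^\dagger$ and $C_2=y\otimes\Omega$, this projector commutes with $\tau_B\otimes\Omega$. The inner minimum is therefore at most
$$\operatorname{Tr}[y^\theta\mathcal N_\alpha(\rho^{1/\alpha})]\le e^W\operatorname{Tr}y+e^{-(\alpha-1)W}\operatorname{Tr}[\mathcal N_\alpha(\rho^{1/\alpha})^\alpha],$$
by Young's inequality. Hence, for all $\alpha>1$,
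$$\mathcal E_{\rm GPC}(\mathcal N,\rho;W)\le2e^{-(\alpha-1)(W-W_\alpha(\mathcal N,\rho))}. \tag{C1}$$

### 2. Thermal operations

We use the convex-split method [22], which was brought to this setting in Ref. [6], in the following form [12]. Let $\zeta_{AE}$ be a state with marginal $\rho$ on $A$, let $s$ be a full-rank state on $E$, and let $\rho\otimes s$ have $v'$ distinct eigenvalues. For $1<\alpha\le2$ and every integer $L\ge1$,
$$D\Big(\frac1L\sum_{i=1}^L\zeta_{AE_i}\otimes s^{\otimes(L-1)}\,\Big\|\,\rho\otimes s^{\otimes L}\Big)\le\frac{(v'/L)^{\alpha-1}}{\alpha-1}\,e^{(\alpha-1)\widetilde D_\alpha(\zeta\|\rho\otimes s)}. \tag{C2}$$

Put $z=\sum_je^{-\omega_j}$ and $s=\Omega^{-1}/z$, with diagonal entries $s_j$. Define
$$G_0=\sum_js_j^{-1/2}K_j\otimes\langle j|,\qquad\zeta=(\rho\otimes s)^{1/2}G_0^\dagger G_0(\rho\otimes s)^{1/2}.$$
The marginal of $\zeta$ on $A$ is $\rho$. Also $G_0(\rho\otimes s)^{1/\alpha}G_0^\dagger=z^\theta\mathcal N_\alpha(\rho^{1/\alpha})$, which gives
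$$\widetilde D_\alpha(\zeta\|\rho\otimes s)=\log z+W_\alpha(\mathcal N,\rho). \tag{C3}$$
This identity holds for every $\rho$. Since $(\alpha-1)\widetilde D_\alpha$ is convex in $\alpha$, so is $(\alpha-1)W_\alpha$ in both input models. In particular, $w_c\le W_\infty$.

Let $W>W_\alpha(\mathcal N,\rho)$ and $L=\lfloor ze^W\rfloor$. Equation (C3) implies $ze^W>1$, so $L\ge ze^W/2$. Take
$$F=E^{\otimes L},\quad\gamma_F=s^{\otimes L},\qquad F'=\mathbb C^L\otimes E^{\otimes(L-1)},\quad\gamma_{F'}=z^{-1}I\otimes s^{\otimes(L-1)},$$
so that $\operatorname{Tr}\gamma_{F'}\le e^W$. Let $G=L^{-1/2}\sum_i|i\rangle\otimes G_i$, where $G_i$ applies $G_0$ to $A$ and the $i$th copy of $E$. Since $G_0(\tau_A\otimes s)=z^{-1}\tau_BG_0$, the operator $G$ obeys the intertwining relation in Eq. (1). It also satisfies $\operatorname{Tr}_{F'}[G(\xi\otimes\gamma_F)G^\dagger]=\mathcal N(\xi)$, but it need not be a contraction.

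Let $\eta=\rho\otimes\gamma_F$, and let $U$ be the partial isometry in the polar decomposition of $G\eta$. As $\rho$ is stationary, $U$ also obeys the intertwining relation, so it defines a thermal map $\mathcal T$. The vectorizations of $G\sqrt\eta$ and $U\sqrt\eta$ purify the ideal and the actual output. Hence
$$f(\mathcal T,\rho)\ge\operatorname{Tr}[\eta G^\dagger U]=\|G\eta\|_1 .$$
The right side is the root fidelity between $\sqrt\eta\,G^\dagger G\sqrt\eta$ and $\eta$, which are the two states on the left of Eq. (C2). The infidelity is at most the relative entropy, so
$$1-f(\mathcal T,\rho)^2\le\frac{(2v')^{\alpha-1}}{\alpha-1}\,e^{-(\alpha-1)(W-W_\alpha(\mathcal N,\rho))}. \tag{C4}$$

### 3. Many copies and arbitrary inputs

Apply Eqs. (C1) and (C4) to $\mathcal N^{\otimes n}$ and a stationary, permutation-invariant input. For such inputs $v'$ is bounded by a polynomial in $n$. The choice $\rho^{\otimes n}$ proves both lower bounds for a known input.

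For arbitrary inputs, consider either the covariant maps of Proposition 1(i), or the thermal maps whose $U$ is a partial isometry, with work $nw$. Both sets are convex, the second by taking direct sums of baths. Sion's minimax theorem gives
$$\sup_{\mathcal T}\min_{\rho_n}f(\mathcal T,\rho_n)=\min_{\rho_n}\sup_{\mathcal T}f(\mathcal T,\rho_n).$$
The function minimized on the right is convex, lower semicontinuous, and invariant under time translations and permutations. It therefore has a stationary, permutation-invariant minimizer. By Eq. (A3), this minimizer satisfies $W_\alpha(\mathcal N^{\otimes n},\rho_n)\le nW_\alpha(\mathcal N)$, and both lower bounds follow.

The equalities follow from Lemma S.1 and the inclusions $\mathrm{TO}\subset\mathrm{GPC}\subset\mathrm{GPO}$. ∎

## Appendix D: Separation beyond the critical rate (Proofs of Proposition 4 and Theorem 5)

### 1. The Gram matrix of an implementation

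Consider a thermal map intended to implement a covariant channel with Kraus operators $K_j$. In this appendix, $\operatorname{tr}X=\operatorname{Tr}[(\tau_A\otimes\gamma_F)X]$. This is a normalized trace on the operators commuting with $\tau_A\otimes\gamma_F$. Unless stated otherwise, $\|X\|_q=(\operatorname{tr}|X|^q)^{1/q}$.

Write $U=G+\Delta$, where $G=\sum_jK_j\otimes C_j$ is the orthogonal projection of $U$, with respect to $\|\cdot\|_2$, onto operators of this form. Time evolution is unitary for this norm and preserves the subspace. Hence $G$ and $\Delta$ obey the intertwining relation in Eq. (1), and
$$\gamma_{F'}C_j=e^{\omega_j}C_j\gamma_F .$$

For the purified input $\tau_A$, the probability that the actual output lies in the support of the ideal output is $\|G\|_2^2$. If the infidelity is at most $\varepsilon$, then
$$\operatorname{tr}(I-U^\dagger U)+\|\Delta\|_2^2=1-\|G\|_2^2\le\varepsilon. \tag{D1}$$
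With the Gram matrix $\Theta=\sum_{j,l}|j\rangle\langle l|\otimes C_j^\dagger C_l$, we have
$$\sum_{j,l}K_j^\dagger K_l\otimes(\Theta-I)_{jl}=G^\dagger G-I=(U^\dagger U-I)-U^\dagger\Delta-\Delta^\dagger U+\Delta^\dagger\Delta. \tag{D2}$$

We will also use a rank bound. Suppose that $X\gamma=\gamma'X$ with $\gamma,\gamma'>0$. The polar part of $X$ satisfies the same relation, so the projectors onto the support and the range of $X$ obey
$$\operatorname{Tr}[\gamma\,\Pi_{\operatorname{supp}X}]=\operatorname{Tr}[\gamma'\,\Pi_{\operatorname{ran}X}]. \tag{D3}$$

*Proof of Proposition 4.* The isometry $V$ of Appendix C defines a thermal map with trivial $F$ and $\gamma_{F'}=\Omega$. Hence the error vanishes for $w\ge\log\operatorname{Tr}\Omega$.

For smaller $w$, apply the decomposition above to $\mathcal N^{\otimes n}$. Equations (D1) and (D2) show that $(G^\dagger G-I)(\tau_A^{\otimes n}\otimes\gamma_F)$ has ordinary trace norm at most $3\sqrt\varepsilon$. By extremality, there is a linear map $\Xi$ on a single copy with $\Xi(K_j^\dagger K_l\tau_A)=|j\rangle\langle l|\Omega$. Applying $\Xi^{\otimes n}\otimes\mathrm{id}$ shows that $(\Theta-I)(\Omega^{\otimes n}\otimes\gamma_F)$ has ordinary trace norm at most $3\|\Xi\|_\diamond^n\sqrt\varepsilon$.

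The row operator $(C_j)_j$ intertwines $\Omega^{\otimes n}\otimes\gamma_F$ with $\gamma_{F'}$. By Eq. (D3), the kernel of $\Theta$ has weight at least $(\operatorname{Tr}\Omega)^n-e^{nw}$ under $\Omega^{\otimes n}\otimes\gamma_F$. Thus
$$3\|\Xi\|_\diamond^n\sqrt\varepsilon\ge(\operatorname{Tr}\Omega)^n-e^{nw},$$
and the exponent is finite. ∎

### 2. Two estimates for the channel $\mathcal K$

From now on, the $K_j$ are those of Eq. (5). They have $\omega_j=0$ and $\operatorname{tr}K_j^\dagger K_l=\delta_{jl}/k$. We equip the $k\times k$ matrices with their normalized trace, and define
$$\Phi(|j\rangle\langle l|)=K_j^\dagger K_l,\qquad\mathbb E(t)=(\operatorname{tr}t)\,I .$$
Adjoints of maps are taken with respect to the normalized traces.

**Lemma S.2.** *We have $\Phi^*\Phi=\frac1{k+1}\mathrm{id}+\frac k{k+1}\mathbb E$. Let $\mathcal R=\Phi(\Phi^*\Phi)^{-1}$. For every Hermitian $k\times k$ matrix $t$ with entries in a finite-dimensional algebra with a normalized trace,*
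$$\|(\mathcal R\otimes\mathrm{id})(t)\|_6\le15\sqrt k\,\|t\|_6 .$$

*Proof.* For uniformly random $x$, we have $\Pr[x_j=1]=h/k$ and $\Pr[x_j=x_l=1]=h/(2k)$ for $j\ne l$. The group elements $g_j^{-1}g_l$ with $j\neq l$ are distinct and nontrivial. The corresponding operators $K_j^\dagger K_l$ are therefore orthogonal to each other and to the images of diagonal matrices, and
$$\|K_j^\dagger K_l\|_2^2=\frac1{2hk}=\frac{\||j\rangle\langle l|\|_2^2}{k+1}.$$
A traceless diagonal $t$ has $\operatorname{tr}\Phi(t)=0$ and $\|\Phi(t)\|_2^2=\frac1{2hk}\sum_j|t_{jj}|^2=\|t\|_2^2/(k+1)$. Together with $\Phi(I)=I$, this proves the first claim.

It follows that, with $\bar t=\frac1k\sum_jt_{jj}$, the block of $(\mathcal R\otimes\mathrm{id})(t)$ labeled by $x$ is
$$\bar t+2\sum_j\Big(x_j-\frac hk\Big)t_{jj}+2\sum_{j\ne l}x_jx_l\,u_j^\dagger u_l\otimes t_{jl}. \tag{D4}$$
The first term has norm at most $\|t\|_6$.

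*The diagonal sum.* By Jensen's inequality, we may replace $h/k$ by $x'_j$, where $x'$ is an independent copy of $x$. Match the indices with $x_j>x_j'$ uniformly at random to those with $x_j<x_j'$. Conditioned on the unordered matched pairs $\{a_i,b_i\}$, the sum is $\sum_i\epsilon_iy_i$, with independent uniform signs $\epsilon_i$ and $y_i=t_{a_ia_i}-t_{b_ib_i}$. Expanding the sixth power and using Hölder's inequality bounds its expected trace by
$$15\Big(\sum_i\|y_i\|_6^2\Big)^3\le15\Big(2\sum_j\|t_{jj}\|_6^2\Big)^3\le15\,(2k)^3\|t\|_6^6 .$$
The diagonal sum thus has norm at most $3\sqrt k\,\|t\|_6$.

*The off-diagonal sum.* Fix $x$. Replacing $t_{jl}$ by $x_jx_lt_{jl}$ does not increase $\|t\|_6$, so it suffices to bound $\mathcal L(t)=\sum_{j\ne l}u_j^\dagger u_l\otimes t_{jl}$. Its sixth moment involves only words of length $12$. We may therefore replace $\Gamma$ by the free group and argue as in Ref. [18].

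Let $e_j$ project onto the reduced words that begin with $g_j$, and set $a_j=e_ju_j$ and $b_j=u_j-a_j$. Then $a_j^\dagger a_l=0$ for $j\ne l$. Moreover, $b_j^\dagger b_j$ projects onto the words that begin with $g_j^{-1}$, so $\sum_jb_j^\dagger b_j\le I$. For $j\neq l$,
$$u_j^\dagger u_l=a_j^\dagger b_l+b_j^\dagger u_l .$$
The columns $(a_j)_j$ and $(u_j)_j$ have norm at most $\sqrt k$, and the column $(b_j)_j$ has norm at most one. The off-diagonal part of $t$ has norm at most $2\|t\|_\infty$. Hence $\|\mathcal L(t)\|_\infty\le4\sqrt k\,\|t\|_\infty$ for all $t$. Orthogonality gives $\|\mathcal L(t)\|_2\le\sqrt k\,\|t\|_2$, and noncommutative Riesz–Thorin interpolation [23] yields $\|\mathcal L(t)\|_6\le4\sqrt k\,\|t\|_6$.

The three terms of Eq. (D4) together have norm at most $(1+6\sqrt k+8\sqrt k)\|t\|_6\le15\sqrt k\,\|t\|_6$. ∎

### 3. A sharp lower bound on the error

**Lemma S.3.** *Fix $\nu$ with $0.99\le\nu<\frac{k-1}{k+1}$, and let $\ell$ be sufficiently large, depending only on $k$ and $\nu$. Consider a thermal map for $\mathcal K^{\otimes\ell}$ that satisfies Eq. (D1). Suppose that $p>0$ and a projector $P$ on $F'$ commuting with $\gamma_{F'}$ satisfy*
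$$\|PG\|_2^2\ge p/4,\qquad\operatorname{Tr}[P\gamma_{F'}]\le p\,k^{\nu\ell}.$$
*Then $\varepsilon\ge p\,k^{-\nu\ell}/6400$.*

*Proof.* Put $y=k^{\nu\ell}$. On $(\mathbb C^k)^{\otimes\ell}\otimes F$ we use the trace with density $k^{-\ell}I\otimes\gamma_F$. All operators on this space that appear below commute with this density. Maps act as the identity on $F$.

*Step 1: a test for each subset.* Let $\Theta^P$ have the entries $C_j^\dagger PC_l$. Then $0\le\Theta^P\le\Theta$ and $\operatorname{tr}\Theta^P=\|PG\|_2^2$. For $S\subseteq\{1,\dots,\ell\}$, let $\mathbb E_S$ apply $\mathbb E$ to the sites outside $S$, and let $t_S$ be the support projector of $\mathbb E_S(\Theta^P)$.

On the sites in $S$ together with $F$, the operator $\mathbb E_S(\Theta^P)$ is a sum of $k^{\ell-|S|}$ positive terms, one for each value of the indices outside $S$. By Eq. (D3), the support of each term has weight at most $py$ under $I\otimes\gamma_F$. Hence
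$$\operatorname{tr}t_S\le r_S:=py\,k^{\ell-2|S|}.$$
Since $\operatorname{tr}[t_S\Theta]\ge\operatorname{tr}[t_S\Theta^P]=\operatorname{tr}\Theta^P$, we also have
$$\operatorname{tr}[t_S(\Theta-I)]\ge p/4-r_S .$$

*Step 2: averaging the tests.* By Lemma S.2,
$$\mathcal G:=(\Phi^*\Phi)^{\otimes\ell}=\sum_S\mu_S\,\mathbb E_S,\qquad\mu_S=\frac{k^{\ell-|S|}}{(k+1)^\ell}.$$
Define a second probability distribution by $\pi_S=k^{|S|}/(k+1)^\ell$, and note that $\pi_Sr_S/\mu_S=py$. Call $S$ *good* if $r_S\le p/8$. Under $\pi$, the ratio $(2|S|-\ell)/\ell$ converges in probability to $\frac{k-1}{k+1}>\nu$. The good sets therefore have probability at least $1/2$ for large $\ell$. The operator $t=\sum_{S\text{ good}}\pi_St_S$ then satisfies
$$\operatorname{tr}[t(\Theta-I)]\ge p/16,\qquad\|t\|_6\le p^{1/6}.$$
For every Hermitian $X$, the Cauchy–Schwarz inequality gives
$$|\operatorname{tr}[tX]|^2\le\Big(\sum_S\pi_S\sqrt{r_S}\,\|\mathbb E_SX\|_2\Big)^2\le\Big(\sum_S\frac{\pi_S^2r_S}{\mu_S}\Big)\operatorname{tr}[X\mathcal G(X)]=py\operatorname{tr}[X\mathcal G(X)].$$
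Taking $X=\mathcal G^{-1}(t)$ yields $\operatorname{tr}[t\,\mathcal G^{-1}(t)]\le py$.

*Step 3: transferring the test to the input.* Let $O=\mathcal R^{\otimes\ell}(t)$. The last bound, and Lemma S.2 applied one site at a time, give
$$\|O\|_2^2\le py,\qquad\|O\|_6\le(15\sqrt k)^\ell p^{1/6}.$$
Since $G^\dagger G-I=\Phi^{\otimes\ell}(\Theta-I)$ and $\Phi^*\mathcal R=\mathrm{id}$,
$$\operatorname{tr}[O(G^\dagger G-I)]=\operatorname{tr}[t(\Theta-I)]\ge p/16. \tag{D5}$$

*Step 4: comparison with the error.* The normalized partial trace of $U^\dagger U\le I$ over the input, together with the orthogonality of $G$ and $\Delta$, gives $\sum_jC_j^\dagger C_j\le k^\ell I$. As $\sum_jK_jK_j^\dagger=I$, we get $\|G\|_\infty^2\le k^\ell$ and $\|\Delta\|_\infty^2\le4k^\ell$. Equation (D1) and $\|X\|_{6/5}\le\|X\|_1^{5/6}\|X\|_\infty^{1/6}$ then imply
$$\|I-U^\dagger U\|_{6/5}+\|\Delta^\dagger\Delta\|_{6/5}\le3k^{\ell/6}\varepsilon^{5/6}.$$
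Insert Eq. (D2) into Eq. (D5). We bound the two terms linear in $\Delta$ by the Cauchy–Schwarz inequality, and the other two by Hölder's inequality:
$$\frac p{16}\le2\sqrt{py\varepsilon}+3\,(15k^{2/3})^\ell p^{1/6}\varepsilon^{5/6}.$$
For $k\ge10^8$ we have $(15k^{2/3})^{6/5}\le k^{0.99}$, so $(15k^{2/3})^\ell\le y^{5/6}$. With $\chi=y\varepsilon/p$, the inequality becomes $1/16\le2\chi^{1/2}+3\chi^{5/6}$. This forces $\chi\ge1/6400$. ∎

### 4. The exact exponent

*Proof of Theorem 5.* The channel $\mathcal K$ preserves the thermal state. Equation (3), additivity and data processing therefore give $W_\alpha(\mathcal N)=D_\alpha(\sigma\|\tau_0)$. By Theorem 3 and the monotonicity of $B_{\rm TO}$ in $w$, it suffices to prove
$$B_{\rm TO}(\mathcal N;w)\le w-W_2\qquad\text{for }\ 0<w-w_c<\tfrac{k-1}{k+1}\log k .$$
Choose $\nu$ as in Lemma S.3 with $\nu\log k>w-w_c$.

Regard $\sigma$ and $\tau_0$ as probability distributions in a common eigenbasis, and let $\sigma_*\propto\sigma^2/\tau_0$. Direct differentiation at $\alpha=2$ gives
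$$w_c=D(\sigma_*\|\tau_0)-D(\sigma_*\|\sigma),\qquad D(\sigma_*\|\sigma)=w_c-W_2 .$$
Let $P$ project onto a type class of length $n$, whose type is supported within the support of $\sigma$ and converges to $\sigma_*$. Then
$$p:=\operatorname{Tr}[P\sigma^{\otimes n}]=e^{-n(w_c-W_2)+o(n)},\qquad e^{nw}\operatorname{Tr}[P\tau_0^{\otimes n}]=p\,e^{n(w-w_c)+o(n)}.$$
Let $\ell$ be the least integer with $p\,k^{\nu\ell}\ge e^{nw}\operatorname{Tr}[P\tau_0^{\otimes n}]$. Then $\ell\to\infty$, and $\ell\le n$ for large $n$.

Take a thermal map for $\mathcal N^{\otimes n}$ with work $nw$ and worst-case error $\varepsilon$, and feed it the purified maximally mixed input. Absorb the last $n-\ell$ inputs into $F$. Absorb the corresponding outputs of $\mathcal K$, and all $n$ systems carrying $\sigma$, into $F'$. In each case, multiply $\gamma_F$ or $\gamma_{F'}$ by the thermal states of the absorbed systems. The same operator $U$ now defines a thermal map for $\mathcal K^{\otimes\ell}$ that satisfies Eq. (D1), and $\operatorname{Tr}[P\gamma_{F'}]\le p\,k^{\nu\ell}$.

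Consider the event that $P$ occurs and that the first $\ell$ outputs, with their references, lie in the ideal support. Its ideal probability is $p$, and its actual probability is $\|PG\|_2^2$. By Eq. (A2), either $\varepsilon\ge p/8$ or $\|PG\|_2^2\ge p/4$. In the second case Lemma S.3 applies. In both cases,
$$\varepsilon\ge\frac{p\,k^{-\nu\ell}}{6400}=e^{-n(w-W_2)+o(n)} .$$
Proposition 1(ii) now gives the required upper bound on $B_{\rm TO}$.

Finally, for $w>w_c$, the function $(\alpha-1)(w-W_\alpha)$ has positive derivative at $\alpha=2$. Hence $B_{\rm GPC}(\mathcal N;w)\ge E_{\rm sp}(w)>w-W_2$, and the separation is strict. ∎
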